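\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathcal{E}}
\def\C{\mathcal{C}}
\def\g{\mathfrak{g}}
\def\m{\mathfrak{m}}
\def\w{\mathfrak{w}}
\def\dd{\mathrm{d}}
\def\eps{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf A Hadamard-L\'evy Theorem in Bracket-Generating Directions and Global Continuation from Every Regular Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the homotopy continuation method for motion planning can reach every target from every regular initial control. The system is any smooth control-affine system on a connected manifold whose trajectories do not blow up and whose control vector fields are bracket generating. Every continuous path issued from the endpoint of the initial control can be approximated uniformly, with the same ends, by a smooth path along which the least-squares path-lifting equation has a global solution that meets no singular control. The new path depends on the initial control. Nothing is assumed about singular controls, and all values of the endpoint map may be critical. The proof combines a Hadamard-L\'evy theorem, whose growth condition is imposed only in bracket-generating directions, with a general position theorem for least-squares lifts. For Carnot groups of step two, we show that a generic straight segment already works for all regular initial controls.
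\end{abstract}

\section{Introduction}\label{S1}

A $C^1$ map is locally onto wherever its differential is onto. The Hadamard-L\'evy theorem \cite{ha,le} makes this fact global. We recall it in the form used in control theory.

Let $H$ be a Hilbert space, $M$ a connected Riemannian manifold of dimension $n\geq1$, and $F:H\to M$ a $C^2$ map. We identify covectors with vectors and set
\[
G(u):=\dd F_u\,\dd F_u^*,\qquad \jb{u}:=(1+\|u\|^2)^{1/2}.
\]
A point $u$ is \emph{regular} if the Gramian $G(u)$ is invertible, and \emph{singular} otherwise. Given a $C^1$ path $\gamma:[0,1]\to M$ and a regular point $u^0$ with $F(u^0)=\gamma(0)$, the \emph{path-lifting equation} (PLE) is
\begin{equation}\label{ple}
u'(s)=\dd F_{u(s)}^*\,G(u(s))^{-1}\gamma'(s),\qquad u(0)=u^0 .
\end{equation}
It selects the velocity of least norm that keeps $F(u(s))=\gamma(s)$. Hence a $C^1$ curve of regular points solves the PLE along its own image if and only if $u'\in\im\dd F_u^*$.

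\begin{definition}
The path $\gamma$ is \emph{liftable from $u^0$} if \eqref{ple} has a solution on all of $[0,1]$ that consists of regular points.
\end{definition}

\begin{theorem}[Hadamard-L\'evy, see \cite{su,ch06}]\label{hl}
Let $K\subset M$ be compact, and assume that
\begin{equation}\label{lin}
|p|\leq C\jb{u}\,\|\dd F_u^*p\|\qquad\text{for all } u\in F^{-1}(K),\ p\in T_{F(u)}M .
\end{equation}
Then every $C^1$ path $\gamma$ in $K$ is liftable from every point of $F^{-1}(\gamma(0))$.
\end{theorem}

Indeed, \eqref{lin} gives $\|u'\|\leq C\jb{u}|\gamma'|$, and Gr\"onwall's lemma applies.

Sussmann \cite{su} proposed to solve motion planning problems by integrating \eqref{ple}, with $F$ the endpoint map of a control system and $\gamma$ a path ending at the target. This is the \emph{homotopy continuation method}. It can fail in two ways: the solution may approach the singular controls, or it may escape to infinity. Both have been ruled out for strongly bracket-generating systems \cite{su,ch06} and, along suitable paths, for some further systems, including certain systems on compact Lie groups and certain rolling bodies \cite{cs,ch02,cc}. Each of these proofs describes the singular controls and then establishes \eqref{lin} away from the critical values. This is why convergence has been available only under restrictive assumptions; see the discussion in \cite{cjl}.

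Chitour, Ji and Tr\'elat \cite{cjt} asked how far the Hadamard-L\'evy theorem extends in the presence of singular points. For singularities of corank one, and under two-sided bounds on the second differential, they treat paths that avoid the critical values except at their final point. No approach based on avoiding critical values can cover all bracket-generating systems, because Lerario, Rizzi and Tiberio \cite{lrt} have constructed an endpoint map all of whose values are critical. An equiregular example is given in \cite{wz}.

Two other lines of work are related. Continuous lifts can be built by concatenating controls; see \cite{bl} and its references. These lifts do not solve \eqref{ple}, and in the presence of a drift a path may have no continuous lift in $L^2$ from a given control \cite[Example 1]{bl}. One can also improve the control before running a descent method. Sontag \cite{so} adds generic loops. Gassiat and Suciu \cite{gs} start from a Brownian signal, and prove convergence of a gradient flow for nilpotent systems of step two.

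In this paper we keep both the equation \eqref{ple} and the initial control, and use only the freedom in the choice of the path. We show that this freedom suffices whenever trajectories do not blow up and the control vector fields are bracket generating: the paths liftable from a given regular control are uniformly dense among all paths with the same ends.

Section \ref{S2} states the results and outlines the proofs. Section \ref{S3} deals with escape to infinity, and Section \ref{S4} with singular controls. The main theorems are proved in Section \ref{S5}. Section \ref{S6} gives an application to motion planning.

\section{Main Results}\label{S2}

\subsection{Notations and main theorems}

Let $f,X_1,\dots,X_m$ be smooth vector fields on $M$, and write $X_e:=\sum_ie_iX_i$ for $e\in\R^m$. Fix $x_0\in M$ and consider
\begin{equation}\label{sys}
\dot x(t)=f(x(t))+X_{u(t)}(x(t)),\qquad x(0)=x_0,\qquad u\in L^2:=L^2([0,1],\R^m).
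\end{equation}
The drift $f$ may vanish. We use two assumptions.
\begin{enumerate}
\item[\bf(A1)] For every $u\in L^2$, the solution $x_u$ of \eqref{sys} exists on $[0,1]$.
\item[\bf(A2)] The fields $X_1,\dots,X_m$ and their iterated brackets span $T_xM$ at every $x\in M$.
\end{enumerate}
The endpoint map is $\E(u):=x_u(1)$. For control systems, the PLE always refers to $F=\E$.

\begin{theorem}\label{t1}
Assume (A1) and (A2). Let $\gamma:[0,1]\to M$ be continuous and let $\eps>0$. For every regular control $u^0$ with $\E(u^0)=\gamma(0)$, there is a smooth path $\tilde\gamma$, liftable from $u^0$, such that
\[
\tilde\gamma(0)=\gamma(0),\qquad\tilde\gamma(1)=\gamma(1),\qquad\max_s\dist(\tilde\gamma(s),\gamma(s))<\eps .
\]
The solution of the PLE along $\tilde\gamma$ satisfies $\jb{u(s)}\leq\Lambda\jb{u^0}$, where $\Lambda$ depends on the system, $\gamma$ and $\eps$, but not on $u^0$.
\end{theorem}

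\begin{remark}
There is no condition on the step, on the corank of the singular controls, or on the target. In particular the theorem applies to the system of \cite{lrt}, for which every path consists entirely of critical values.
\end{remark}

The first half of the proof is a global surjectivity theorem for general maps. We say that $F:H\to M$ satisfies the \emph{directional condition} if the following holds.
\begin{enumerate}
\item[\bf(D)] For every compact $K\subset M$ and every $\eta>0$, there is $C>0$ such that
\[
|p\cdot X_e(F(u))|\leq\eta|p|+C\jb{u}\,\|\dd F_u^*p\|
\]
for all $u\in F^{-1}(K)$, all $p\in T_{F(u)}M$ and all unit vectors $e\in\R^m$.
\end{enumerate}
If the $X_i$ span $TM$, this says that \eqref{lin} holds on all compact sets. In general, (D) imposes nothing on the covectors that annihilate the $X_i$.

\begin{theorem}\label{t2}
Let $F:H\to M$ be a $C^2$ map satisfying (D) for vector fields that satisfy (A2). Then $F$ is surjective. More precisely, let $u^0\in H$, let $\gamma$ be a continuous path issued from $F(u^0)$, and let $\eps>0$. Then there is a piecewise $C^1$ curve $u$ issued from $u^0$ such that
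\[
u'\in\im\dd F_u^*,\qquad F(u(1))=\gamma(1),\qquad\max_s\dist(F(u(s)),\gamma(s))<\eps .
\]
\end{theorem}

In Theorem \ref{t1} the approximation is uniform, not $C^1$, and $\tilde\gamma$ depends on $u^0$. For Carnot groups of step two we can say more. In exponential coordinates such a group is $\R^m\times\w$, where $\w\neq0$ is a space of skew-symmetric $m\times m$ matrices, and the system is
\begin{equation}\label{carnot}
\dot x=u,\qquad\dot z=\tfrac12\,\pi(xu^T-ux^T),\qquad(x,z)(0)=0 .
\end{equation}
Here $\pi$ is the orthogonal projection onto $\w$ for the product $A\cdot A'=\tr(A^TA')$.

\begin{theorem}\label{t3}
For the system \eqref{carnot}, there is a closed semialgebraic set $\Sigma$ of codimension at least three such that \eqref{lin} holds on every compact set disjoint from $\Sigma$. A $C^1$ path with $\gamma(s)\notin\Sigma$ for $s>0$ is liftable from every regular control in $\E^{-1}(\gamma(0))$. For each $y_0$, the segment from $y_0$ to $y$ has this lifting property for all $y$ outside a semialgebraic set of codimension at least two.
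\end{theorem}

The codimension bound was known for the critical values of \eqref{carnot} \cite{lmopv}. Theorem \ref{t3} extends it to the critical values at infinity, in the sense of \cite{ra,kos}.

\begin{remark}
Some paths must be excluded. Take $m=2$ in \eqref{carnot} and $u^0(t)=(\cos2\pi t,\sin2\pi t)$. By formula \eqref{phi2} below, every nonzero multiple $u$ of $u^0$ is regular and lies in $\im\dd\E_u^*$. So along $\gamma(s)=(1-2s)\E(u^0)$ the solution of the PLE is $\sqrt{1-2s}\,u^0$, which breaks down at $s=1/2$.
\end{remark}

\subsection{Brief outlines of the proofs}

We use standard facts on endpoint maps, for which we refer to \cite{abb}. Let $P^u_t$ be the flow of \eqref{sys}, defined near $x_0$, and put
\[
J_u(t):=\dd P_t^u|_{x_0},\qquad A_u(t)e:=J_u(t)^{-1}X_e(x_u(t)).
\]
These objects depend smoothly on $u$, and
\begin{equation}\label{dE}
\dd\E_uv=J_u(1)\int_0^1A_u(t)v(t)\,\dd t,\qquad(\dd\E_u^*p)(t)=A_u(t)^*J_u(1)^*p .
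\end{equation}
In particular,
\begin{equation}\label{end}
(\dd\E_u^*p)(1)\cdot e=p\cdot X_e(\E(u)).
\end{equation}
In coordinates at $x_0$, which will be chosen in Section \ref{S4}, $A_u$ is an $n\times m$ matrix of functions of $t$. Its rows $Y_1(u),\dots,Y_n(u)$ define smooth vector fields on $L^2$. They span $\im\dd\E_u^*$, and they are independent exactly when $u$ is regular. The solutions of the PLE are therefore the trajectories of
\begin{equation}\label{Y}
u'(s)=\sum_{a=1}^nc_a(s)\,Y_a(u(s))
\end{equation}
that avoid the singular set. We regard \eqref{Y} as a control system on $L^2$ with input $c$, and prove Theorem \ref{t1} as follows.
\begin{enumerate}
\item Under (D), a damped version of the PLE follows the integral curves of the $X_i$ with a small error, and cannot blow up. This yields an $n$-parameter family of solutions of \eqref{Y} whose final points surround the target (Proposition \ref{track}).
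\item After an arbitrarily short preliminary motion along the $Y_a$, the whole family avoids the singular set (Proposition \ref{gp}). The reason is that \eqref{Y} is self-similar under restriction of controls to $[0,\delta]$. This reduces the question to one about the nilpotent approximation near the zero control.
\item By Brouwer's theorem, one member of the family ends exactly above the target.
\end{enumerate}
Theorem \ref{t3} has an independent proof.

\section{Estimates for the Damped Equation}\label{S3}

\begin{lemma}\label{D}
Under (A1), the endpoint map satisfies (D).
\end{lemma}

\begin{proof}
Let $\E(u)\in K$, $|p|=1$ and $\phi=\dd\E_u^*p$. Then $\phi_i(t)=\lambda(t)\cdot X_i(x_u(t))$, where $(x_u,\lambda)$ solves the lift of \eqref{sys} to $T^*M$ with $\lambda(1)=p$. The lifted system is control-affine, and its final state lies in the compact set of unit covectors over $K$. Hence there are $\eta_0\in(0,1)$ and $C_0$, independent of $u$ and $p$, such that for $\eta\leq\eta_0$,
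\[
\int_{1-\tau}^1(1+|u|)\,\dd t\leq2\eta\quad\Longrightarrow\quad|\phi(t)-\phi(1)|\leq C_0\eta\ \text{ on }[1-\tau,1].
\]
By the Cauchy-Schwarz inequality, the premise holds for $\tau=\eta^2\jb{u}^{-2}$. Averaging over $[1-\tau,1]$ gives
\[
|\phi(1)|\leq C_0\eta+\tau^{-1/2}\|\phi\|=C_0\eta+\eta^{-1}\jb{u}\|\phi\| .
\]
Together with \eqref{end}, this is (D).
\end{proof}

The next proof uses the classical Tikhonov damping of the Gramian; see \cite{cjt} for references on its use in continuation. Our damping parameter decreases like $\jb{u}^{-2}$, which matches (D). From now on, $B$ is the closed unit ball of $\R^n$.

\begin{proposition}\label{track}
Let $F$ be as in Theorem \ref{t2}, let $\gamma$ be a continuous path, and let $\eps>0$. There are a constant $\Lambda$ and a chart $\chi$ of $M$, with $\chi(\gamma(1))=0$, that have the following property. For every $u^0\in F^{-1}(\gamma(0))$ there is a continuous family $u_b(s)$, $(b,s)\in B\times[0,1]$, with $u_b(0)=u^0$ and
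\begin{equation}\label{three}
\dist(F(u_b(s)),\gamma(s))<\eps,\qquad|\chi(F(u_b(1)))-b|<1,\qquad\jb{u_b(s)}<\Lambda\jb{u^0}.
\end{equation}
Moreover $u_b'=\dd F_{u_b}^*p_b$, where $p_b(s)$ is bounded, and is continuous in $(b,s)$ except for jumps at finitely many fixed values of $s$.
\end{proposition}

\begin{proof}
We first construct a family of paths in $M$. The usual proof of the Chow-Rashevskii theorem \cite[Chapter 3]{abb} provides indices $i_1,\dots,i_n$ and an arbitrarily small $t^*\in\R^n$ such that, with $\psi_t=e^{t_nX_{i_n}}\circ\dots\circ e^{t_1X_{i_1}}$, the map $t\mapsto\psi_t(\gamma(1))$ has rank $n$ at $t^*$. For small $\varrho>0$, the map
\[
b\mapsto\psi_{t^*}^{-1}\circ\psi_{t^*+\varrho b}(\gamma(1))
\]
embeds a neighbourhood of $B$ in $M$. Let $\chi$ be its inverse.

The Chow-Rashevskii theorem, applied in small connected open sets along $\gamma$, gives a broken integral curve of the $X_i$ that starts at $\gamma(0)$, follows $\gamma$ closely, and reaches $\gamma(1)$ shortly before $s=1$. We append the $2n$ arcs above. This gives piecewise constant functions $h_b:[0,1]\to\R^m$, affine in $b$, such that the solutions of $y_b'=X_{h_b}(y_b)$, $y_b(0)=\gamma(0)$, satisfy
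\[
\dist(y_b(s),\gamma(s))<\eps/2,\qquad\chi(y_b(1))=b .
\]
Let $K$ be a compact neighbourhood of the union of these paths. Let $L$ be an upper bound for $|h_b|$, and for $|X_{h_b}|$ on $K$.

For $\alpha>0$, let $u_b$ be the maximal solution of
\begin{equation}\label{damp}
u'=\dd F_u^*\,(G(u)+\beta I)^{-1}X_{h_b(s)}(F(u)),\qquad\beta=\alpha\jb{u}^{-2},\qquad u(0)=u^0 .
\end{equation}
The right-hand side is $C^1$ in $u$ on all of $H$. Since $\sigma/(\sigma^2+\beta)\leq1/(2\sqrt\beta)$ for $\sigma\geq0$, we have
\begin{equation}\label{speed}
\|u'\|\leq\frac{L}{2\sqrt\alpha}\jb{u}\qquad\text{as long as }F(u)\in K .
\end{equation}
The image path satisfies $(F\circ u)'=X_{h_b}(F(u))-r$, where $r=\beta(G+\beta I)^{-1}X_{h_b}$. Put $\rho=\jb{u}\|\dd F_u^*r\|$. From $X_{h_b}=r+\beta^{-1}Gr$ and (D) we get
\[
|r|^2+\frac{\rho^2}{\alpha}=r\cdot X_{h_b}\leq L\eta|r|+LC\rho\leq L\eta|r|+\frac{\rho^2}{\alpha}+\frac{L^2C^2\alpha}{4}.
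\]
Therefore $|r|\leq L(\eta+C\sqrt\alpha/2)$. By choosing first $\eta$ and then $\alpha$, we make this bound as small as we wish, independently of $b$ and $u^0$.

By Gr\"onwall's lemma, $F(u_b(s))$ then stays as close as we wish to $y_b(s)$. In particular it does not leave $K$. By \eqref{speed}, $u_b$ exists on $[0,1]$, and \eqref{three} holds with $\Lambda=2\exp(L/(2\sqrt\alpha))$. The last assertion is read from \eqref{damp}.
\end{proof}

\section{Avoiding the Singular Set}\label{S4}

In this section we assume (A1) and (A2), and prove the following.

\begin{proposition}\label{gp}
Let $u^0\in L^2$ and let $c:\R^n\times\R\to\R^n$ be smooth. Suppose that for every $b\in B$ the solution of
\begin{equation}\label{Yb}
u'(s)=\sum_ac_a(b,s)\,Y_a(u(s))
\end{equation}
issued from $u^0$ exists on $[0,1]$. Then every neighbourhood of $u^0$ contains a broken integral curve of the fields $\pm Y_a$ from $u^0$ to a control $u^1$ with the following property: for every $b\in B$, the solution of \eqref{Yb} issued from $u^1$ exists on $[0,1]$ and consists of regular controls.
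\end{proposition}

Singular controls are known to be exceptional among all controls \cite{so}. That is not enough here, since we may move only along $n$ vector fields, whose orbits need not be dense in $L^2$.

If the vectors $X_i(x_0)$ span $T_{x_0}M$, then $A_u(0)$ is onto, every control is regular, and there is nothing to prove. We exclude this case.

We use privileged coordinates at $x_0$ \cite{be}, whether or not the growth vector is constant near $x_0$. They come with integer weights $d_a\geq1$ and dilations $\Delta_\sigma x=(\sigma^{d_a}x_a)_a$. As $\sigma\to0^+$, the fields $\sigma(\Delta_{1/\sigma})_*X_i$ converge in $C^\infty_{\rm loc}$ to polynomial fields $\hat X_i$ that are bracket generating on $\R^n$. The $a$-th component of $\hat X_i$ is weighted homogeneous of degree $d_a-1$. We put $D:=\sum_a(d_a-1)\geq1$.

Let $Y_a^\delta$ be the fields $Y_a$ of the system in which $f$ is replaced by $\delta f$. They are smooth in $(\delta,u)$ on the open set where the trajectory exists, and this set contains $(0,0)$. Let $\hat Y_a$ be the fields of the driftless system $\dot x=\hat X_u(x)$, $x(0)=0$. The driftless system defined by $\sigma(\Delta_{1/\sigma})_*X_i$ has the fields $\sigma^{1-d_a}Y_a^0(\sigma u)$, which therefore converge to $\hat Y_a(u)$. By Taylor's formula, $\hat Y_a$ is a homogeneous polynomial of degree $d_a-1$, and
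\begin{equation}\label{taylor}
Y^0_a(u)=\hat Y_a(u)+O(\|u\|^{d_a}).
\end{equation}

Finally, define $(R_\delta u)(t):=\delta u(\delta t)$. For $0<\delta\leq1$, the flow with drift $\delta f$ and control $R_\delta u$ is $P^u_{\delta t}$. This gives the self-similarity
\begin{equation}\label{self}
R_\delta Y_a(u)=\delta\,Y_a^\delta(R_\delta u),\qquad\|R_\delta u\|\leq\sqrt\delta\,\|u\| .
\end{equation}

\subsection{The nilpotent model}

The system $\dot x=\hat X_u(x)$ is triangular. When $u$ is a polynomial in $t$, the flow and its inverse are polynomial in $t$, in $x$ and in the coefficients of $u$. Let $\C$ be the smallest linear space of polynomial controls such that $\hat Y_a(\C)\subset\C$ for all $a$. Let $\C_N$ be the space of elements of $\C$ that are divisible by $t^N$.

\begin{lemma}\label{nil}
For every $N$, the space $\C_N$ contains a regular control of the nilpotent system.
\end{lemma}

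\begin{proof}
All objects in this proof belong to the nilpotent system, and we drop the hats. Let $\g$ be the finite-dimensional Lie algebra generated by the $X_i$. For a subspace $U\subset\R^m$, let $\g_U$ be the subalgebra generated by the $X_v$ with $v\in U$.

\emph{Step 0: preliminaries.} On polynomial controls, $R_\delta$ is bijective and $R_\delta Y_a=\delta Y_a\circ R_\delta$. By minimality $R_\delta\C=\C$, and hence
\[
\C=\bigoplus_{k\geq0}t^kV_k
\]
for some subspaces $V_k\subset\R^m$. By the same scaling, the coefficient of $t^j$ in $A_u$ has weight $j$ when the coefficient of $t^k$ in $u$ is given weight $k+1$. Thus
\begin{equation}\label{jets}
A_u \bmod t^{N+1}\ \text{ depends only on }\ u\bmod t^N .
\end{equation}
Write $X_e^t=(P_t^u)^*X_e$, so that $A_u(t)e=X_e^t(0)$. The derivative with respect to $u$ in a direction $w$ is
\begin{equation}\label{var}
\partial_wA_u(t)e=\int_0^t[X_{w(\tau)}^\tau,X_e^t](0)\,\dd\tau .
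\end{equation}
If $u,w\in\C$, the rows of $\partial_wA_u$ belong to $\C$.

We shall use the following observation twice. Let $\mathcal D\subset\C$ be a subspace, and let $\rho$ be the maximal rank of $\dd\E_u|_{\mathcal D}$ for $u\in\mathcal D$.
\begin{enumerate}
\item[$(*)$] Suppose that $X_v(\E(u))\in\dd\E_u(\mathcal D)$ for all $v\in U$ and all $u\in\mathcal D$ at which the rank is $\rho$. Then the same holds for every field in $\g_U$.
\end{enumerate}
Indeed, $\E$ embeds a suitable small $\rho$-dimensional disc of $\mathcal D$ through such a $u$. The image is a submanifold whose tangent spaces are the spaces $\dd\E(\mathcal D)$. The fields $X_v$ are tangent to it, and so are their brackets.

For $u\in\C$ we have $\im\dd\E_u^*\subset\C$, so $\dd\E_u(\C)=\im\dd\E_u$. By \eqref{end}, this space contains every $X_e(\E(u))$. Applying $(*)$ to $\mathcal D=\C$ and $U=\R^m$, we see that $\C$ contains a regular control $u_*$, and that $\E(\C)$ has nonempty interior.

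The spaces $\sum_{k\geq N}V_k$ decrease with $N$. Let $W$ be their common value for large $N$, and let $E=W^\perp$.

\emph{Step 1: $\g_W$ commutes with $\g_E$.} Call a subspace $U\subset\R^m$ \emph{reducing} if $[X_v,X_e]=0$ for all $v\in U$ and $e\in U^\perp$. Equivalently, $U$ is invariant under all the skew-symmetric maps $\omega_\ell$, $\ell\in\g^*$, defined by $\omega_\ell v\cdot e=\ell([X_v,X_e])$. So a sum of reducing subspaces is reducing. If $U$ is reducing, then $\g_U$ and $\g_{U^\perp}$ commute. In that case, for $v\in U$, the field $X_v^t$ lies in $\g_U$ and depends only on the $U$-component of $u$. The same holds for $U^\perp$.

Let $U$ be the largest reducing subspace contained in $W$, and let $\Pi$ be the orthogonal projection onto $U^\perp$. Suppose that $U\neq W$. Then $\Pi V_k\neq0$ for infinitely many $k$. Let $U'$ be the span of all limits $v=\lim\Pi v_k$, where $v_k\in V_k$ and $k\to\infty$ along a subsequence. Then $0\neq U'\subset W\cap U^\perp$.

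Fix such a limit $v$, a control $u\in\C$ and $p\in\R^n$. Define finitely many endomorphisms $Q_{ij}$ of $U^\perp$ by
\[
p\cdot[X_{e'}^\tau,X_e^t](0)=\sum_{i,j}\tau^it^j\,Q_{ij}e'\cdot e,\qquad e,e'\in U^\perp .
\]
Apply \eqref{var} with $w=t^kv_k$ and $e\in U^\perp$. The $U$-component of $v_k$ contributes nothing, so
\[
\sum_{i,j}\frac{t^{i+j+k+1}}{i+k+1}\,Q_{ij}\Pi v_k\ \in\ \Pi\C .
\]
For each $l$, the coefficient of $t^{l+k+1}$ thus lies in $\Pi V_{l+k+1}$. Multiplying it by $k$ and letting $k\to\infty$ gives $\sum_{i+j=l}Q_{ij}v\in U'$. Summing over $l$, we find
\[
\omega_\ell v\in U'\qquad\text{for}\quad\ell(Z)=p\cdot J_u(1)^{-1}Z(\E(u)).
\]
These functionals span $\g^*$, because a polynomial field that vanishes on $\E(\C)$ is zero. Hence $U'$ is reducing, which contradicts the maximality of $U$. So $W$ is reducing.

\emph{Step 2: $X_e$ is central in $\g$ for every $e\in E$.} Let $\Pi_E$ be the orthogonal projection onto $E$. Let $\kappa$ be the largest index with $\Pi_EV_\kappa\neq0$, or $\kappa=0$ if there is none. Take $v\in V_\kappa$, and put $e_0=\Pi_Ev$ and $w=t^\kappa e_0$.

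We claim that $\partial_wA_u=0$ for all $u\in\C$. On $W$ this follows from Step 1. On $E$, again by Step 1, we may replace $w$ by $t^\kappa v\in\C$. The rows of the derivative then lie in $\C_{\kappa+1}$ by \eqref{var}, so their $E$-components vanish. This proves the claim.

Put $T_u=(\partial_wJ_u(1))J_u(1)^{-1}$. By the claim and \eqref{dE},
\[
\dd^2\E_u(w,\cdot)=T_u\,\dd\E_u\qquad\text{for }u\in\C .
\]
Choose $N$ so large that $\C'=\bigoplus_{k\leq N}t^kV_k$ contains $u_*$ and $\E|_{\C'}$ is a submersion at $u_*$. Near $u_*$ in $\C'$, the last identity shows that $\dd\E_uw$ is constant on the fibres of $\E$. So $\dd\E_uw=Z(\E(u))$ for a local vector field $Z$, and $\dd Z_{\E(u)}=T_u$. Differentiating the identity $X_e(\E(u))=J_u(1)A_u(1)e$ in the direction $w$ gives $\dd X_e\,Z=\dd Z\,X_e$. Thus $Z$ commutes with $X_e$ for every $e\in\R^m$.

Since $x_u(t)=\E(R_tu)$ and $R_tw=t^{\kappa+1}w$, we have $\partial_wx_u(t)=t^{\kappa+1}Z(x_u(t))$ for $t$ near $1$ and $u\in\C'$ near $u_*$. At $t=1$ the variational equation reads
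\[
(\kappa+1)Z+\dd Z\,X_{u(1)}=\dd X_{u(1)}Z+X_{e_0}.
\]
Hence $X_{e_0}=(\kappa+1)Z$ on an open set. Since all fields in $\g$ are polynomial, $X_{e_0}$ is central.

It follows that $A_u(t)e_0$ is independent of $t$ for every $u$. By minimality, $e_0\cdot u(t)$ is independent of $t$ for every $u\in\C$. Taking $u=t^\kappa v$ gives $\kappa=0$ or $e_0=0$. By the definition of $\kappa$, we conclude that $\kappa=0$, and that $X_e$ is central for $e\in\Pi_EV_0$. Finally, if $e\in E$ is orthogonal to $\Pi_EV_0$, it is orthogonal to every $V_k$. Then $X_e$ vanishes on $\E(\C)$ by \eqref{end}, so $X_e=0$.

\emph{Step 3: conclusion.} The maximal rank of $\dd\E_u|_{\C_N}$ for $u\in\C_N$ is nonincreasing in $N$. Choose $N_0\geq1$ such that, for all $N\geq N_0$, this rank has the same value $\rho$ and $\sum_{k\geq N}V_k=W$. Identify $\R^m$ with the constant controls, and let
\[
\mathcal K=\{\phi\in\R^m+\C_{N_0}\ :\ \phi\perp\C_{N_0}\text{ in }L^2\}.
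\]
This space meets $\C_{N_0}$ only at $0$, so it is finite dimensional. Take any $N\geq N_0$ larger than the degrees of all its elements.

Let $u\in\C_N$ be a point of rank $\rho$. Then $\dd\E_u(\C_N)=\dd\E_u(\C_{N_0})$. Let $p$ be orthogonal to this space, and let $\phi=\dd\E_u^*p$. By \eqref{jets}, $\phi\in\R^m+\C_N$, and so $\phi\in\mathcal K$. By the choice of $N$, $\phi$ is constant. Being orthogonal to $\C_{N_0}$, this constant lies in $E$. By \eqref{end}, $p\cdot X_v(\E(u))=0$ for all $v\in W$.

So $(*)$ applies to $\mathcal D=\C_N$ and $U=W$, and $\im\dd\E_u$ contains the values at $\E(u)$ of all fields in $\g_W$. It also contains every $X_e(\E(u))$. By Step 2, $\g=\g_W+\{X_e:e\in E\}$. Hence $u$ is regular. Since $N$ can be taken arbitrarily large, the lemma follows.
\end{proof}

\subsection{Compositions of flows}

A \emph{word} in the variable $\theta\in\R^k$ is a finite composition
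\[
g^\delta_\theta=e^{\tau_l(\theta)Y^\delta_{a_l}}\circ\dots\circ e^{\tau_1(\theta)Y^\delta_{a_1}},
\]
where the $\tau_j$ are real polynomials vanishing at $0$. The point $g_\theta^\delta(v)$ is defined and smooth for $(\delta,\theta,v)$ near $0$. We write $g_\theta$ for $g^0_\theta$.

A \emph{minor} is a function
\[
\mu^\delta(v)=\det\big((Y_a^\delta(v),\xi_{a'})_{L^2}\big)_{1\leq a,a'\leq n},
\]
with fixed $\xi_1,\dots,\xi_n\in L^2$. The rows $Y^\delta_a(v)$ are independent wherever some minor is nonzero. Let $\hat\mu$ be the same expression formed with the $\hat Y_a$. It is homogeneous of degree $D$, and \eqref{taylor} gives $\mu^0(v)=\hat\mu(v)+O(\|v\|^{D+1})$.

The first part of the next proof is a local form of the saturation argument for polynomial control systems \cite{jk}.

\begin{lemma}\label{word}
For every $k$, there are a word in $\theta\in\R^k$ and finitely many minors $\mu_j$ such that the functions $\theta\mapsto\mu^0_j(g_\theta(0))$ generate an ideal of finite codimension in the ring of smooth germs at $0$.
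\end{lemma}

\begin{proof}
Let $\C^*$ be the set of polynomial controls $v$ for which there are an integer $q\geq1$ and a word in one variable such that
\begin{equation}\label{lead}
g_\theta(0)=\theta^qv+O(|\theta|^{q+1}).
\end{equation}
We first show that $\C\subset\C^*$. Every word is the identity at $\theta=0$. Therefore, for $y,y'$ near $0$,
\begin{equation}\label{near}
g_\theta(y)-g_\theta(y')=y-y'+O(|\theta|\,\|y-y'\|).
\end{equation}
Replacing $\theta$ by a power of $\theta$ replaces $q$ by any given multiple. By \eqref{near}, composing two words with the same $q$ adds their vectors $v$, and inverting a word changes the sign of $v$. Rescaling $\theta$ multiplies $v$ by any positive number, and the empty word gives $v=0$. So $\C^*$ is a linear space.

Assume \eqref{lead} and put $y=g_\theta(0)$. With $q'=1+q(d_a-1)$, formula \eqref{taylor} gives
\[
e^{\theta Y^0_a}(y)-y=\theta Y^0_a(y)+O(\theta^2\|Y_a^0(y)\|)=\theta^{q'}\hat Y_a(v)+O(|\theta|^{q'+1}).
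\]
By \eqref{near} applied to $g_\theta^{-1}$, the point $g_\theta^{-1}\circ e^{\theta Y^0_a}\circ g_\theta(0)$ has the same expansion. Hence $\hat Y_a(\C^*)\subset\C^*$, and $\C\subset\C^*$.

Next, use Lemma \ref{nil} to choose inductively integers $0=N_0<N_1<\dots<N_k$ and controls $v_i\in\C_{N_{i-1}}$ such that the rows $\hat Y_a(v_i)$ are independent modulo $t^{N_i+1}$. Extend the $\hat Y_a$ polynomially to complex combinations $v=\sum_i\zeta_iv_i$. If $\zeta\neq0$ and $i$ is the first index with $\zeta_i\neq0$, then by \eqref{jets}
\[
\hat Y_a(v)\equiv\zeta_i^{d_a-1}\hat Y_a(v_i)\mod t^{N_i+1}.
\]
These rows are independent over $\mathbb C$, so some $\hat\mu$ is nonzero at $v$. The polynomials $\hat\mu(\sum_i\zeta_iv_i)$ span a finite-dimensional space. Hence finitely many of them, coming from minors $\mu_j$, have no common zero in $\mathbb C^k\setminus\{0\}$.

For each $v_i$ take a word in $\theta_i$ satisfying \eqref{lead}, with a common $q$, and compose these words. By \eqref{near}, the result satisfies $g_\theta(0)=\sum_i\theta_i^qv_i+O(|\theta|^{q+1})$. Therefore
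\[
\mu_j^0(g_\theta(0))=\hat\mu_j\Big(\sum_i\theta_i^qv_i\Big)+O(|\theta|^{qD+1}).
\]
The leading terms are homogeneous of degree $qD$, and their only common complex zero is $0$. By the Nullstellensatz, the ideal they generate contains all monomials of some degree $\nu$. Let $I$ be the ideal in the statement and $\m$ the maximal ideal. Then $\m^\nu\subset I+\m^{\nu+1}$, and Nakayama's lemma gives $\m^\nu\subset I$.
\end{proof}

\subsection{Proof of Proposition \ref{gp}}

Take the word and the minors of Lemma \ref{word} with $k=n+2$. Let $\Phi^\delta_{b,s}$ be the flow from time $0$ to time $s$ of
\[
v'=\delta\sum_ac_a(b,s)\,Y_a^\delta(v),
\]
and define
\[
h_j(\theta;b,s,\delta,v)=\mu_j^\delta\big(\Phi^\delta_{b,s}(g^\delta_\theta(v))\big).
\]
These functions are smooth for $(\theta,\delta,v)$ near $0$ and $(b,s)$ near $B\times[0,1]$. For $\delta=0$ and $v=0$, they are the functions of Lemma \ref{word}, whatever the value of $(b,s)$.

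Generating an ideal $I$ of finite codimension is an open condition on a finite jet of the generators. Indeed, the codimension of $I+\m^{\nu+1}$ is an upper semicontinuous function of their $\nu$-jets. When it is at most $\nu$, two consecutive ideals $I+\m^i$ and $I+\m^{i+1}$, with $i\leq\nu$, coincide. Then $\m^i\subset I$ by Nakayama's lemma.

By \eqref{self}, $R_\delta u^0\to0$ as $\delta\to0$. So we can fix $\delta>0$, put $v=R_\delta u^0$, and find an open neighbourhood $\Theta$ of $0$ with the following property. For every $\beta=(b,s)\in B\times[0,1]$, the functions $h_j(\cdot\,;\beta)$ generate an ideal of finite codimension at every point of $\Theta$. Let $\mathcal Z\subset\Theta\times B\times[0,1]$ be the common zero set of the $h_j$.

We claim that the projection of $\mathcal Z$ to $\Theta$ has measure zero. At a point of $\mathcal Z$, let $\mathcal A$ be the quotient of the ring of smooth germs in $(\theta,\beta)$ by the $h_j$. Its quotient by the maximal ideal of the variables $\beta$ is finite dimensional. By the Malgrange preparation theorem \cite[Chapter IV]{gg}, $\mathcal A$ is therefore a finitely generated module over the smooth germs in $\beta$. Consequently, on $\mathcal Z$ near that point, each $\theta_i$ is a root of a monic polynomial whose coefficients are smooth functions of $\beta$.

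A root of a monic polynomial is a simple root of the polynomial or of one of its derivatives. By the implicit function theorem, $\mathcal Z$ is thus covered by countably many smooth graphs $\theta=\theta(\beta)$ over open subsets of $\R^{n+1}$. Since $\theta\in\R^{n+2}$, the claim follows.

Choose $\theta$ outside this projection, and let
\[
u^1=e^{\delta^{-1}\tau_l(\theta)Y_{a_l}}\circ\dots\circ e^{\delta^{-1}\tau_1(\theta)Y_{a_1}}(u^0).
\]
Here $\delta$ is fixed and $\theta$ can be taken as small as we like. So we may assume that this broken curve lies in the prescribed neighbourhood of $u^0$, and that the solutions $u_b$ of \eqref{Yb} issued from $u^1$ exist on $[0,1]$. By \eqref{self},
\[
R_\delta u_b(s)=\Phi^\delta_{b,s}\big(g_\theta^\delta(R_\delta u^0)\big).
\]
By the choice of $\theta$, some $\mu_j^\delta$ is nonzero at this point. Hence the rows of $A_{u_b(s)}$ are independent already on $[0,\delta]$, and $u_b(s)$ is regular. \qed

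\section{Proof of the Main Theorems}\label{S5}

\subsection{Proof of Theorem \ref{t2}}

Take the family of Proposition \ref{track}. By \eqref{three}, the continuous map $b\mapsto b-\chi(F(u_b(1)))$ sends $B$ into itself. By Brouwer's theorem it has a fixed point $b$, and then $F(u_b(1))=\gamma(1)$. The curve $u_b$ has the required properties. Since $M$ is connected, $F$ is surjective. \qed

\subsection{Proof of Theorem \ref{t1}}

By Lemma \ref{D}, Proposition \ref{track} applies to $\E$. By \eqref{dE}, the resulting family solves \eqref{Yb} for some $c(b,s)$ that is bounded, and continuous except for jumps at finitely many values of $s$.

The family has compact range in $L^2$, and the $Y_a$ are bounded and Lipschitz near that range. By Gr\"onwall's lemma, existence on $[0,1]$ and the strict inequalities \eqref{three} survive small changes of the initial point. They also survive changes of $c$ that are small in $L^1(\dd s)$, uniformly in $b$. We may therefore assume that $c$ is smooth on $\R^n\times\R$ and vanishes for $s\leq s_0$, where $s_0>0$.

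Apply Proposition \ref{gp} in a small neighbourhood of $u^0$ that consists of regular controls. During $[0,s_0]$, run along the broken curve from $u^0$ to $u^1$, using as inputs in \eqref{Y} smooth bumps with disjoint supports in $(0,s_0)$. During $[s_0,1]$, follow \eqref{Yb}. This gives a smooth family $\tilde u_b(s)$ of regular controls, issued from $u^0$, with $\tilde u_b'\in\im\dd\E_{\tilde u_b}^*$. If the neighbourhood is small enough, the family still satisfies \eqref{three}.

As above, Brouwer's theorem gives $b$ with $\E(\tilde u_b(1))=\gamma(1)$. Put $\tilde\gamma=\E\circ\tilde u_b$. Then $\tilde u_b$ is the solution of the PLE along $\tilde\gamma$, and the remaining assertions follow from \eqref{three}. \qed

\subsection{Proof of Theorem \ref{t3}}

Let $\Gamma\subset\w\times\w$ be the set of all limits of pairs $(\pi S_j,\omega_j)$, where the $S_j$ are skew-symmetric matrices, the $\omega_j$ are unit vectors of $\w$, and the matrix products $\omega_jS_j$ tend to $0$. The $S_j$ need not be bounded. Define
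\[
\Sigma=\{(x,z)\ :\ \text{there is }\omega\text{ with }(z,\omega)\in\Gamma\text{ and }\omega x=0\}.
\]
Both sets are closed and semialgebraic. We refer to \cite{bcr} for the semialgebraic facts used below.

\emph{The estimate away from $\Sigma$.} We have $\E(u)=(x(1),\pi S)$, where $S=\frac12\int_0^1(xu^T-ux^T)\,\dd t$. For $p=(\xi,\omega)$, the function $\phi=\dd\E_u^*p$ is
\begin{equation}\label{phi2}
\phi(t)=\xi+\omega\big(x(1)-2x(t)\big).
\end{equation}
Suppose that \eqref{lin} fails on a compact set $K$. Then there is a sequence of controls and unit covectors along which $\E(u)$ converges in $K$ and $\jb{u}\|\phi\|\to0$. Since $|\phi'|\leq2|u|$,
\[
\max|\phi|^2\leq\|\phi\|^2+4\|\phi\|\,\|u\|\to0 .
\]
Evaluating \eqref{phi2} at $t=0$ and $t=1$ gives $\xi\to0$ and $\omega x(1)\to0$. Hence $|\omega|\to1$. Moreover,
\[
\int_0^1\phi\,u^T\dd t=\phi(0)x(1)^T-2\omega S-\omega x(1)x(1)^T .
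\]
The left-hand side has norm at most $\|\phi\|\|u\|$, so $\omega S\to0$. Passing to a subsequence along which $\omega$ converges, we see that $K$ meets $\Sigma$.

\emph{An orthogonality relation.} We claim that $\omega\cdot z'=0$ along every $C^1$ semialgebraic curve $s\mapsto(z(s),\omega(s))$ in $\Gamma$. By semialgebraic choice, there are semialgebraic families of skew-symmetric matrices $S(s,\sigma)$ and $\Omega(s,\sigma)\in\w$, defined for $0<\sigma<1$, with
\[
|\pi S-z|+|\Omega-\omega|+|\Omega S|<\sigma .
\]
Choose also, semialgebraically, a factorization $\Omega=O_1\Delta O_2$ with $O_1,O_2$ orthogonal and $\Delta$ diagonal.

We use Puiseux's theorem with a parameter \cite{pa}. For all but finitely many $s_*$, a semialgebraic function $h(s,\sigma)$ is, near $(s_*,0^+)$, either zero or of the form $\sigma^q\tilde h(s,\sigma^{1/N})$, with $q$ rational and $\tilde h$ analytic and nonzero at $(s_*,0)$. In particular,
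\begin{equation}\label{puis}
\partial_sh=O(|h|)\qquad\text{as }\sigma\to0 .
\end{equation}
Fix $s$ outside the finitely many exceptional values of the functions considered here. Applying \eqref{puis} to the entries of $O_1$, $O_2$ and $\Delta$ gives $\partial_s\Omega=B_1\Omega+\Omega B_2$, with $B_1$ and $B_2$ bounded. Since $S\Omega=(\Omega S)^T$,
\[
\partial_s\Omega\cdot S=-\tr(B_1\Omega S)-\tr(B_2S\Omega)\to0 .
\]
Also $\Omega\cdot S=-\tr(\Omega S)\to0$, so $\partial_s(\Omega\cdot S)\to0$ by \eqref{puis}. Subtracting, we get $\Omega\cdot\partial_s(\pi S)\to0$. Finally, \eqref{puis} applied to $\pi S-z$ gives $\partial_s(\pi S)\to z'$. Hence $\omega\cdot z'=0$ for all but finitely many $s$, and then for all $s$ by continuity.

\emph{The dimension of $\Sigma$.} Partition $\Gamma$, and its image under $(z,\omega)\mapsto z$, into finitely many semialgebraic manifolds, so that each piece of $\Gamma$ is mapped submersively into a piece of the image. Let $\mathcal N$ be a piece of the image, of codimension $l$ in $\w$. By the claim, if $(z,\omega)\in\Gamma$ and $z\in\mathcal N$, then $\omega$ is a unit normal to $\mathcal N$ at $z$. In particular $l\geq1$. The kernel of a nonzero skew-symmetric matrix has dimension at most $m-2$. So the triples $(x,z,\omega)$ with $(z,\omega)\in\Gamma$, $z\in\mathcal N$ and $\omega x=0$ form a set of dimension at most
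\[
(\dim\w-l)+(l-1)+(m-2)=n-3 .
\]
Thus $\dim\Sigma\leq n-3$.

\emph{Lifting.} Suppose that $\gamma(s)\notin\Sigma$ for $s>0$. From a regular control, the PLE has a solution on some interval $[0,s_1]$ with $s_1>0$. Theorem \ref{hl}, applied to $K=\gamma([s_1,1])$, extends it to $[0,1]$. A nonconstant segment from $y_0$ to $y$ can meet $\Sigma$ at a positive time only if $y$ lies in the cone over $\Sigma$ with vertex $y_0$. This cone is semialgebraic, of dimension at most $n-2$. \qed

\section{Application and Conclusion}\label{S6}

The path in Theorem \ref{t1} is constructed from auxiliary integral curves of the $X_i$. The theorem therefore describes what the continuation method can reach, and does not by itself give a faster planner. However, liftability is an open property, so a good path can be found without computing any bracket or any singular control.

\begin{corollary}\label{way}
Let $M=\R^n$ and assume (A1) and (A2). Let $u^0$ be a regular control and $y\in\R^n$. For every sufficiently large $N$, there is a nonempty open set of waypoints $(y_1,\dots,y_{N-1})$ such that the PLE issued from $u^0$ is globally solvable along the successive sides of the polygonal line
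\[
\E(u^0),\ y_1,\ \dots,\ y_{N-1},\ y .
\]
Suppose that finite lists of waypoints are drawn independently from a law that gives positive mass to every nonempty open set of lists of each length. Then, almost surely, some draw yields a control that steers $x_0$ to $y$.
\end{corollary}

\begin{proof}
Theorem \ref{t1} gives a smooth liftable path $\tilde\gamma$ ending at $y$. Its lift is a compact set of regular controls, near which $u\mapsto\dd\E_u^*G(u)^{-1}$ is bounded and Lipschitz. By Gr\"onwall's lemma, \eqref{ple} remains globally solvable when $\tilde\gamma'$ is changed slightly in $L^1$. For large $N$, this covers the polygonal line with vertices $\tilde\gamma(i/N)$ and all nearby ones. Each draw therefore succeeds with the same positive probability.
\end{proof}

In conclusion, under (A1) and (A2), neither the singular controls nor escape to infinity can confine the continuation method to a part of the state space, whichever regular control it starts from. Three questions are not settled here.
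\begin{enumerate}
\item Are the liftable paths dense in the $C^1$ topology for every system satisfying (A1) and (A2)? In general we prove only uniform density. The argument of Theorem \ref{t3} cannot extend to all systems, in view of \cite{lrt}.
\item Which targets can the PLE reach when the drift is needed to generate the tangent space? Lemma \ref{D} still holds, but the directions it provides are then not bracket generating.
\item How many waypoints and how many draws does Corollary \ref{way} require? Our proof bounds the norm of the control, but gives no lower bound on the Gramian along the lift.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{abb} A. Agrachev, D. Barilari, U. Boscain, \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}, Cambridge University Press, 2020.

\bibitem{be} A. Bella\"iche, The tangent space in sub-Riemannian geometry, in \emph{Sub-Riemannian Geometry}, Progr. Math. 144, Birkh\"auser, 1996, 1--78.

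\bibitem{bl} F. Boarotto, A. Lerario, Homotopy properties of endpoint maps and a theorem of Serre in subriemannian geometry, arXiv:1502.07452.

\bibitem{bcr} J. Bochnak, M. Coste, M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{cc} A. Chelouah, Y. Chitour, On the motion planning of rolling surfaces, \emph{Forum Math.} 15 (2003), 727--758.

\bibitem{ch02} Y. Chitour, Path planning on compact Lie groups using a homotopy method, \emph{Systems Control Lett.} 47 (2002), 383--391.

\bibitem{ch06} Y. Chitour, A continuation method for motion-planning problems, \emph{ESAIM Control Optim. Calc. Var.} 12 (2006), 139--168.

\bibitem{cjl} Y. Chitour, F. Jean, R. Long, A global steering method for nonholonomic systems, arXiv:1206.6645.

\bibitem{cjt} Y. Chitour, Z. Ji, E. Tr\'elat, Hadamard-L\'evy theorems for maps taking values in a finite dimensional space, arXiv:2510.11206.

\bibitem{cs} Y. Chitour, H. J. Sussmann, Line-integral estimates and motion planning using the continuation method, in \emph{Essays on Mathematical Robotics}, Springer, 1998.

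\bibitem{gs} P. Gassiat, F. Suciu, A gradient flow on control space with rough initial condition, preprint, 2024.

\bibitem{gg} M. Golubitsky, V. Guillemin, \emph{Stable Mappings and Their Singularities}, Springer, 1973.

\bibitem{ha} J. Hadamard, Sur les transformations ponctuelles, \emph{Bull. Soc. Math. France} 34 (1906), 71--84.

\bibitem{jk} V. Jurdjevic, I. Kupka, Polynomial control systems, \emph{Math. Ann.} 272 (1985), 361--368.

\bibitem{kos} K. Kurdyka, P. Orro, S. Simon, Semialgebraic Sard theorem for generalized critical values, \emph{J. Differential Geom.} 56 (2000), 67--92.

\bibitem{lmopv} E. Le Donne, R. Montgomery, A. Ottazzi, P. Pansu, D. Vittone, Sard property for the endpoint map on some Carnot groups, \emph{Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire} 33 (2016), 1639--1666.

\bibitem{lrt} A. Lerario, L. Rizzi, D. Tiberio, A sub-Riemannian endpoint map with no regular values, arXiv:2609.05991.

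\bibitem{le} P. L\'evy, Sur les fonctions de lignes implicites, \emph{Bull. Soc. Math. France} 48 (1920), 13--27.

\bibitem{pa} W. Paw\l ucki, Le th\'eor\`eme de Puiseux pour une application sous-analytique, \emph{Bull. Polish Acad. Sci. Math.} 32 (1984), 555--560.

\bibitem{ra} P. J. Rabier, Ehresmann fibrations and Palais-Smale conditions for morphisms of Finsler manifolds, \emph{Ann. of Math.} 146 (1997), 647--691.

\bibitem{so} E. D. Sontag, Control of systems without drift via generic loops, \emph{IEEE Trans. Automat. Control} 40 (1995), 1210--1219.

\bibitem{su} H. J. Sussmann, A continuation method for nonholonomic path-finding problems, in \emph{Proc. 32nd IEEE Conference on Decision and Control}, 1993.

\bibitem{wz} B. Wang, I. Zelenko, An equiregular counterexample to the Sard conjecture for sub-Riemannian endpoint maps, arXiv:2610.24080.

\end{thebibliography}

\end{document}
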